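# Sharp Bounds on the Distance Between Bootstrapping and Thompson Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bootstrapping is a popular substitute for Thompson sampling in bandit problems. For $K$ actions with binary rewards and no contexts, Elmachtoub, McNellis, Oh and Petrik (2017) showed that the selection probabilities of the two algorithms differ by at most an unspecified multiple of $\sum_a n_a^{-1/2}$. We bound the total variation distance with an absolute constant, charging each action according to its chance of being selected. The bound allows real rewards, unequal sample sizes, and predictions made in a leaf of a given decision tree. We then determine the worst case. If every action has effective sample size at least $m$, the largest distance is of order $\min\{1,\tau\}$, where $\tau=(2\log K)^{3/2}/(6\sqrt m)$. As $K$ and $m$ grow, it is asymptotic to $(1-e^{-\tau})e^{-\tau/(e^\tau-1)}$ for binary rewards and to $\tanh(\tau/2)$ for real rewards. We also give a bound for trees that are regrown on each resample.

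## 1 INTRODUCTION

Recommendation systems often choose among a very large number of items, about which they hold very different amounts of data. Thompson sampling makes this choice by drawing a score for each item from a posterior distribution. When no convenient posterior is available, a common alternative is to compute the score from a bootstrap resample. It is natural to ask how much this substitution changes the decision.

Elmachtoub et al. (2017) addressed the question when they introduced TreeBootstrap, a contextual bandit algorithm built on decision trees. Their main theorem concerns the context-free problem in which action $a$ has $n_a$ binary observations with success rate $p_a\in(0,1)$. If $a^{TS}$ and $a^B$ are the actions chosen by Thompson sampling and by bootstrapping, it states that

$$|P(a^{TS}=a)-P(a^B=a)|\le C_a(p_1,\dots,p_K)\sum_{j=1}^K\frac1{\sqrt{n_j}}. \tag{1}$$

This guarantee has three limitations.

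1. *Dependence on the number of actions.* The function $C_a$ is unspecified. Even if it were bounded, (1) would need $K=o(\sqrt n)$ when each action has $n$ observations.

2. *Equal weight for all actions.* One rarely tried action makes the right side large, even if neither algorithm is likely to choose it.

3. *No contexts or general rewards.* The theorem does not involve trees, and its authors leave the contextual comparison open.

We address each of these. Theorem 1 replaces the sum in (1) by a weighted sum with an absolute constant, and it controls the whole distribution of the chosen action. Theorem 2 finds the worst-case distance, including its exact asymptotic value. In particular, the algorithms agree uniformly over datasets if and only if $(\log K)^3$ is negligible relative to the effective sample size. Theorem 3 extends (1) to trees whose splits are chosen afresh on each resample, and it is informative when contexts take few values.

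## 2 LITERATURE REVIEW

Bootstrap versions of Thompson sampling were proposed by Eckles and Kaptein (2014) and Osband and Van Roy (2015). Work after Elmachtoub et al. (2017) has mostly concerned regret. Vaswani et al. (2018) and Kveton et al. (2019) show that the plain bootstrap can have nearly linear or linear regret, so closeness in one step does not transfer regret guarantees. Fan and Glynn (2021) show that the bootstrap and Gaussian Thompson sampling have the same diffusion limit when gaps are small and $K$ is fixed. We know of no sharpening of (1) in this literature.

Thompson sampling with a Beta posterior is a case of the Bayesian bootstrap of Rubin (1981), which also underlies the bandit algorithm of Riou and Honda (2020). For a single mean, the ordinary and Bayesian bootstraps agree to first order (Lo, 1987) and differ in skewness (Weng, 1989). Belomestny et al. (2023) give sharp tail bounds for a Dirichlet-weighted mean. Taddy et al. (2015) fit trees with Dirichlet weights and view bootstrapped trees as an approximation to them. Theorem 3 quantifies that view.

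The closest quantitative results come from high-dimensional central limit theory. For bounded vectors in $\mathbb R^d$ with a well-conditioned correlation matrix, Chernozhukov et al. (2023) obtain a Gaussian approximation over rectangles with error $O((\log d)^{3/2}n^{-1/2}\log n)$. Fang and Koike (2021, Proposition 1.1) show that skewness forces an error of order $(\log d)^{3/2}n^{-1/2}$. The exponent $3/2$ is therefore familiar, and our lower bounds use their idea of detecting skewness through a maximum. The event that one action wins is a rectangle in the score differences. However, the correlation matrix of these differences can degenerate when sample sizes are unequal, and total variation requires unions of such events. These results also give neither a weighted bound nor the exact worst case.

Our tools are classical: the tail expansion of Cramér (1938), quantile coupling as in Komlós et al. (1975), and Lindeberg's method of replacing one variable at a time. As in the proof of (1), we linearize the posterior draw by writing it as a ratio of sums of exponential variables.

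## 3 PROBLEM FORMULATION

We fix a time step, the current context, and the data of $K\ge2$ actions. All probabilities refer to the randomness of the algorithms. Thompson sampling draws independent scores $X_1,\dots,X_K$ and chooses a maximizer $a^{TS}$. Bootstrapping draws independent scores $Y_1,\dots,Y_K$ and chooses a maximizer $a^B$. Write $\pi^{TS}_a=P(a^{TS}=a)$ and $\pi^B_a=P(a^B=a)$. We study

$$d_{TV}=\max_{S\subseteq\{1,\dots,K\}}\big[P(a^B\in S)-P(a^{TS}\in S)\big]=\frac12\sum_{a}|\pi_a^{TS}-\pi_a^B|,$$

which is at least the left side of (1) for every $a$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

## 4 PRELIMINARIES

### 4.1 THE TWO SCORES IN A LEAF

Action $a$ has $n_a$ observations and a given tree. The leaf containing the current context holds $N_a$ of the observations. Their rewards $r_{a,1},\dots,r_{a,N_a}$ are real numbers, not all equal. The context-free problem is the case $N_a=n_a$.

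The Thompson score is
$$X_a=\frac{\sum_i Z_i\,r_{a,i}}{\sum_i Z_i},$$
where the $Z_i$ are independent unit exponentials. It has a continuous distribution. For binary rewards it is Beta distributed, with the leaf's success and failure counts as parameters. Prior pseudo-observations, if used, are included in the data of both algorithms.

The bootstrap draws $n_a$ observations with replacement from the whole dataset of action $a$. Its score $Y_a$ is the mean reward of the draws that fall in the leaf, or any fixed default value if there are none. Ties among the $Y_a$ may be broken by any rule, possibly randomized. With binary rewards and $N_a=n_a$, these are exactly the two algorithms in (1).

### 4.2 EFFECTIVE SAMPLE SIZE

Let $p_a$ be the mean reward in the leaf, and define

$$Q_a=\sum_i(r_{a,i}-p_a)^2,\qquad m_a=\frac{Q_a}{\max_i(r_{a,i}-p_a)^2}\in[1,N_a].$$

We call $m_a$ the *effective sample size*. For binary rewards,
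$$m_a=N_a\,\frac{\min\{p_a,1-p_a\}}{\max\{p_a,1-p_a\}},$$
which lies between the count of the rarer outcome and twice that count.

## 5 MEASURING THE DISTANCE BETWEEN THE ALGORITHMS

All proofs appear in the Supplementary Materials.

### 5.1 A BOUND THAT ADAPTS TO THE DATA

Define
$$\rho_a=\min\{\pi_a^{TS}+\pi_a^B,\;2-\pi_a^{TS}-\pi_a^B\},\qquad \psi(u)=u\log^{3/2}(e^2/u),\quad \psi(0)=0.$$
The weight $\rho_a$ is small when both algorithms rarely choose $a$, and also when both almost always choose it.

**Theorem 1.** *For all data as in Section 4 and every tie-breaking rule,*
$$d_{TV}\le C\sum_{a=1}^K\frac{\psi(\rho_a)}{\sqrt{m_a}}. \tag{2}$$
*In particular, $d_{TV}\le C(\log K)^{3/2}/\sqrt{\min_a m_a}$.*

Since $\psi\le 2^{3/2}$ on $[0,1]$, the theorem implies (1) with the explicit choice $C_a=C\max_j(p_j(1-p_j))^{-1/2}$. The gain over (1) comes from the weights, which sum to at most $2$ however many actions there are.

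### 5.2 THE EXACT WORST CASE

For an integer $m\ge1$, let $\Delta_{\rm real}(K,m)$ be the supremum of $d_{TV}$ over all data with $\min_a m_a\ge m$. Let $\Delta_{\rm bin}(K,m)$ be the same supremum over binary data. Set

$$\tau=\tau(K,m)=\frac{(2\log K)^{3/2}}{6\sqrt m},\qquad D(\tau)=\max_{0\le u\le1}\big(u-u^{e^\tau}\big)=(1-e^{-\tau})\,e^{-\tau/(e^\tau-1)}.$$

**Theorem 2.** *The following hold, uniformly over tie-breaking rules.*

*(i) For all $K\ge2$ and $m\ge1$,*
$$c\min\{1,\tau\}\le\Delta_{\rm bin}(K,m)\le\Delta_{\rm real}(K,m)\le C\min\{1,\tau\}.$$

*(ii) As $K\to\infty$ and $m\to\infty$, at any relative rate,*
$$\Delta_{\rm bin}(K,m)=(1+o(1))\,D(\tau),\qquad \Delta_{\rm real}(K,m)=(1+o(1))\tanh(\tau/2).$$

*The lower bounds hold already for context-free data. The statements about $\Delta_{\rm bin}$ remain true if $d_{TV}$ is replaced by $\max_a|\pi^{TS}_a-\pi^B_a|$.*

Thus the worst case of the quantity in (1) tends to zero exactly when $(\log K)^3=o(m)$. In that range, as $K\to\infty$, it is asymptotic to
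$$\frac{\sqrt2}{3e}\cdot\frac{(\log K)^{3/2}}{\sqrt m}.$$
Real rewards give a larger constant because competing actions can be skewed in opposite directions. For binary rewards the mean determines the sign of the skewness, and competing actions have nearly equal means.

### 5.3 TREES THAT ARE REGROWN

We now let the splits depend on the resample. Call each distinct context-reward pair in the data of action $a$ a *cell*, and let $n_{a,1},\dots,n_{a,d_a}$ be the cell counts. A *learner* is a measurable function $f_a$ that maps a probability vector on the cells to a prediction at the current context.

The bootstrap score is $f_a$ evaluated at the resampled cell frequencies. The Thompson score is $f_a$ evaluated at a draw from the posterior $\mathrm{Dirichlet}(n_{a,1},\dots,n_{a,d_a})$, as in Taddy et al. (2015). Here both algorithms break ties by the same priority order, which is fixed or drawn independently of the scores.

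A learner has *complexity at most $J$* if every line segment in the simplex can be partitioned into at most $J$ intervals on each of which the learner is monotone. Single points count as intervals.

Our main example is greedy CART (Breiman et al., 1984) with $M$ candidate splits and depth at most $H$. At each node it considers the splits whose two children have positive weight. It takes the one that most reduces the weighted squared error, provided the reduction exceeds a fixed threshold, and it breaks ties in a fixed order. It predicts the weighted mean of the leaf. For binary rewards this is the Gini criterion.

**Theorem 3.** *If every learner has complexity at most $J$, then*
$$d_{TV}\le CJ\sum_{a=1}^K\sum_{j=1}^{d_a}\frac1{\sqrt{n_{a,j}}}.$$
*Greedy CART has complexity at most $(11M^2)^H+2$.*

We do not claim that the dependence on $J$ or on the number of cells is optimal. Two other features of the bound are unavoidable.

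First, the sum over actions is needed for this class of learners. Give $K-1$ actions $m$ successes and $m$ failures each, and let their learner be the indicator that successes have weight exactly $1/2$, so that $J=3$. Let the last action always predict $1/2$. Then $d_{TV}=1-(1-\binom{2m}m4^{-m})^{K-1}$, which is of order $\min\{1,K/\sqrt m\}$.

Second, cell counts cannot be replaced by sample sizes or leaf sizes. Consider CART with two binary features, depth one, threshold zero, and ties resolved in favor of the first feature. Let an action have $k$ observations at $(0,0)$ with success rate $1/4$, another $k$ at $(1,1)$ with rate $3/4$, and one extra success at $(0,1)$. The current context is $(1,0)$.

Adding a success of weight $w$ to a group of weight $W$ and mean $p$ raises the squared error by $wW(1-p)^2/(w+W)$. So if the extra observation has positive weight, then with probability tending to one the tree splits on the second feature and predicts about $1/4$. If it has weight zero, the splits tie and the prediction is about $3/4$. The latter has limiting probability $1/e$ under bootstrapping and never occurs under Thompson sampling. Against an action whose scores tend to $1/2$, we get $d_{TV}\to1/e$ as $k\to\infty$.

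## 6 CONCLUSION

Without contexts, or within the leaves of given trees, bootstrapping reproduces a step of Thompson sampling for up to $\exp(o(m^{1/3}))$ actions. This range cannot be enlarged, and Theorem 2 describes exactly how agreement is lost. For regrown trees a square-root bound survives when every cell is well populated. Our results concern a single decision, and they do not cover pruning by cross-validation.

---

# Supplementary Materials

Let $\bar\Phi$ denote the standard normal upper tail. We use the Berry–Esseen theorem in the following form (Petrov, 1975, Chapter V). If independent centered variables $\xi_i$ have total variance $s^2>0$, then the Kolmogorov distance between $\sum_i\xi_i$ and $N(0,s^2)$ is at most $Cs^{-3}\sum_iE|\xi_i|^3$.

Lemmas are stated where they are needed and proved in Section D.

## A Proof of Theorem 1

Set
$$\varepsilon_a=m_a^{-1/2},\qquad \sigma_a=\frac{\sqrt{Q_a}}{N_a},\qquad \gamma_a=Q_a^{-3/2}\sum_i(r_{a,i}-p_a)^3,$$
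and note that $|\gamma_a|\le\varepsilon_a$. The first lemma shows that skewness acts twice as strongly on the Thompson score as on the bootstrap score.

**Lemma 1.** *There is an absolute constant $c_0>0$ with the following property. Suppose $\varepsilon_a\le c_0$ and $0\le x\le c_0/\varepsilon_a$. Put $t=p_a+\sigma_ax$ and $\mathrm{err}=\varepsilon_a(1+x)+\varepsilon_a^2x^4$. Then*
$$P(X_a>t)=\bar\Phi(x)\exp\big(\gamma_ax^3/3+O(\mathrm{err})\big),$$
*and each of $P(Y_a>t)$ and $P(Y_a\ge t)$ equals*
$$\bar\Phi(x)\exp\big(\gamma_ax^3/6+O(\mathrm{err})\big).$$
*The implied constants are absolute.*

Lower tails are obtained by negating the rewards. The second lemma holds at every threshold and every sample size.

**Lemma 2.** *For $t\in\mathbb R$, let $w_-$ and $w_+$ be the smallest and largest of $P(X_a>t)$, $P(Y_a>t)$ and $P(Y_a\ge t)$. If $\min\{w_-,1-w_+\}\le z\le1$, then*
$$\min\{w_+-w_-,\,z\}\le C\varepsilon_a\psi(z).$$
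*In particular, $w_+-w_-\le C\varepsilon_a\psi(w_+)$. Moreover, all three probabilities are within $C\varepsilon_a$ of $\bar\Phi((t-p_a)/\sigma_a)$.*

We also use that $\psi$ is increasing and concave on $[0,1]$. Indeed, with $\ell=\log(e^2/u)\ge2$, the derivative $\psi'(u)=\ell^{1/2}(\ell-3/2)$ is positive and decreases in $u$.

We now prove the theorem. Take independent uniform variables $U_1,\dots,U_K$, and generate both $X_a$ and $Y_a$ by applying their quantile functions to $U_a$. Then $d_{TV}\le P(a^{TS}\ne a^B)$.

Let $A_a$ be the event that exactly one algorithm chooses $a$. Let $B_a(t)$ be the event that exactly one of $X_a,Y_a$ exceeds $t$. Under our coupling the events $\{X_a>t\}$ and $\{Y_a>t\}$ are nested, so $P(B_a(t))\le w_+-w_-$. Write $X_{-a}=\max_{j\ne a}X_j$ and $Y_{-a}=\max_{j\ne a}Y_j$.

Suppose that $a^{TS}=a$ and $a^B=b\ne a$. Almost surely $X_a\ne Y_b$, which leaves two cases.

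- If $X_a>Y_b$, then $X_a>Y_{-a}\ge Y_a$, so $A_a\cap B_a(Y_{-a})$ occurs.
- If $X_a<Y_b$, then $Y_b>X_{-b}\ge X_b$, so $A_b\cap B_b(X_{-b})$ occurs.

Therefore
$$d_{TV}\le\sum_{a}\Big[P\big(A_a\cap B_a(X_{-a})\big)+P\big(A_a\cap B_a(Y_{-a})\big)\Big]. \tag{3}$$

Fix $a$ and condition on $\mathcal G=\sigma(U_j:j\ne a)$. Put
$$s=P(a^{TS}=a\mid\mathcal G)+P(a^B=a\mid\mathcal G),\qquad z=\min\{s,2-s\}.$$
On $A_a$ one algorithm chooses $a$ and one does not, so $P(A_a\mid\mathcal G)\le z$.

Let $t$ be $X_{-a}$ or $Y_{-a}$, both of which are fixed given $\mathcal G$. In the first case, the first summand of $s$ equals $P(X_a>t)$. In the second case, the second summand lies between $P(Y_a>t)$ and $P(Y_a\ge t)$. Either way one summand lies in $[w_-,w_+]$, so $s\ge w_-$ and $2-s\ge1-w_+$. Lemma 2 then applies and gives
$$P(A_a\cap B_a(t)\mid\mathcal G)\le\min\{w_+-w_-,z\}\le C\varepsilon_a\psi(z).$$
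Since $Ez\le\rho_a$, Jensen's inequality gives $E\psi(z)\le\psi(\rho_a)$. Substituting in (3) proves (2).

Finally, $\sum_a\rho_a\le2$, so concavity yields
$$\sum_a\psi(\rho_a)\le K\psi(2/K)=2\log^{3/2}(e^2K/2)\le C(\log K)^{3/2}.\qquad\blacksquare$$

## B Proof of Theorem 2

In Steps 1–4 we work along a sequence with $K,m\to\infty$ and $\tau\to\tau_0\in[0,\infty)$. Implied constants there, and in Lemma 3, may depend on $\tau_0$. Put
$$\varepsilon=m^{-1/2},\qquad x_*=\sqrt{2\log K},\qquad\theta=e^\tau,$$
so that $\tau=\varepsilon x_*^3/6$. Since $x_*\to\infty$ and $\tau$ is bounded,
$$\varepsilon x_*^2=o(\tau),\qquad \varepsilon^2x_*^4=o(\tau),\qquad \log K=O(\varepsilon^{-2/3}). \tag{4}$$

For a set $S$ of actions, let $X_S$ and $Y_S$ be the maximal scores in $S$, and let $F_S$ be the distribution function of $X_S$. Let $G_S(t)$ stand for either $P(Y_S\le t)$ or $P(Y_S<t)$. The next lemma holds for both choices.

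**Lemma 3.** *Let $S$ consist of at most $K$ actions, each with $m_a\ge m$.*

*(a) Let $\lambda_-,\lambda_+\in\{0,1\}$, and suppose $-\lambda_--o(1)\le\gamma_a/\varepsilon\le\lambda_++o(1)$ uniformly over $S$. Then, uniformly in $t$,*
$$F_S(t)^{\exp(\lambda_-\tau)}-o(\tau)\le G_S(t)\le F_S(t)^{\exp(-\lambda_+\tau)}+o(\tau).$$

*(b) Suppose $S$ consists of at least $K/3$ actions with identical data, with $\sigma_a=\sigma$ and $\gamma_a/\varepsilon\to\lambda\in\{-1,1\}$. Then $G_S=F_S^{\exp(-\lambda\tau)}+o(\tau)$ uniformly. Also, for each fixed $y>0$,*
$$F_S^{-1}(e^{-y})=F_S^{-1}(e^{-1})-\frac{\sigma}{x_*}\big(\log y+o(1)\big).$$

**Step 1: the upper bound for real rewards.** Let $S$ be a nonempty proper subset of the actions and let $T$ be its complement. Let $\mu_{\alpha,\beta}$ be the law of two independent exponentials with rates $\alpha$ and $\beta$, and define
$$\Omega=\{(y_1,y_2):F_S^{-1}(e^{-y_1})>F_T^{-1}(e^{-y_2})\}.$$
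If $y$ is exponential with rate $\alpha$, then $F^{-1}(e^{-y})$ has distribution function $F^\alpha$. Hence $\mu_{\alpha,\beta}(\Omega)=P(\tilde X_S>\tilde X_T)$, where $\tilde X_S$ and $\tilde X_T$ are independent with distribution functions $F_S^\alpha$ and $F_T^\beta$. In particular, $P(a^{TS}\in S)=P(X_S>X_T)=\mu_{1,1}(\Omega)$.

Suppose the hypothesis of Lemma 3(a) holds for all actions, and take $\alpha=e^{\lambda_-\tau}$ and $\beta=e^{-\lambda_+\tau}$. Take $\tilde X_S,\tilde X_T$ independent of the bootstrap scores. Conditioning first on $Y_S$ and then on $\tilde X_T$ gives
$$P(a^B\in S)\le P(Y_S\ge Y_T)\le P(Y_S\ge\tilde X_T)+o(\tau)\le\mu_{\alpha,\beta}(\Omega)+o(\tau). \tag{5}$$
So $d_{TV}$ is at most the total variation distance between $\mu_{\alpha,\beta}$ and $\mu_{1,1}$, plus $o(\tau)$.

We may always take $\lambda_-=\lambda_+=1$. The density $e^{-\theta y_1-y_2/\theta}$ of $\mu_{\theta,1/\theta}$ exceeds $e^{-y_1-y_2}$ exactly on $\Omega^*=\{y_2>\theta y_1\}$. The total variation distance is therefore
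$$\mu_{\theta,1/\theta}(\Omega^*)-\mu_{1,1}(\Omega^*)=\frac{\theta}{\theta+1}-\frac1{\theta+1}=\tanh(\tau/2). \tag{6}$$
Thus $\Delta_{\rm real}\le\tanh(\tau/2)+o(\tau)$.

**Step 2: the upper bound for binary rewards.** In this case
$$\sigma_a\le\frac{\varepsilon}{2},\qquad \gamma_a=\varepsilon_a\,\frac{1-2p_a}{\max\{p_a,1-p_a\}}.$$
Apply Lemma 1 to both tails at $x=\varepsilon^{-1/2}$. Each tail probability is at most $\exp(-1/(2\varepsilon)+O(\varepsilon^{-1/2}))$. By (4) and a union bound, with probability $1-o(\tau)$ every $X_a$ and every $Y_a$ is within $\sqrt\varepsilon/2$ of $p_a$.

Let $p^*=\max_ap_a$. On this event no action with $p_a<p^*-\sqrt\varepsilon$ attains either maximum. Deleting such actions from $S$ and $T$ changes $P(X_S>X_T)$ and $P(Y_S\ge Y_T)$ by $o(\tau)$, with the convention $\max\emptyset=-\infty$. If either set becomes empty, the two resulting probabilities are equal. Otherwise we apply (5) to the remaining actions.

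- If $p^*\le1/2$, all have $\gamma_a\ge0$, and we take $(\lambda_-,\lambda_+)=(0,1)$.
- If $p^*>1/2$, all have $\gamma_a\le4\varepsilon^{3/2}$, and we take $(\lambda_-,\lambda_+)=(1,0)$.

In both cases only one exponential rate changes, and it changes by a factor $\theta$. Two exponential densities cross once, so their total variation distance equals their Kolmogorov distance, which is $\max_u(u-u^\theta)$. Thus $\Delta_{\rm bin}\le D(\tau)+o(\tau)$.

**Step 3: the lower bound for binary rewards.** We begin with an observation valid for all fixed $K$ and $m$. Let $S$ consist of $K-1$ context-free binary actions with $m_a\ge m$, and let $t\in(0,1)$ not be an atom of $Y_S$. Give the last action $\lfloor nt\rfloor$ successes in $n$ observations, and let $n\to\infty$. Its effective sample size diverges and both of its scores tend to $t$ in probability. Its selection probabilities therefore tend to $F_S(t)$ and $G_S(t)$, whatever the tie-breaking rule. Hence
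$$\Delta_{\rm bin}(K,m)\ge|F_S(t)-G_S(t)|, \tag{7}$$
and this bound comes from the selection probability of a single action.

Now give every action of $S$ the *base dataset*, which has $m$ successes in $m^2$ observations. It satisfies $m_a\ge m$ and $\gamma_a/\varepsilon\to1$. By Lemma 3(b), $G_S=F_S^{1/\theta}+o(\tau)$. The function $F_S$ is continuous and takes every value in $(0,1)$. Taking the supremum over $t$ in (7) gives $\Delta_{\rm bin}\ge D(\tau)-o(\tau)$.

**Step 4: the lower bound for real rewards.** Let $T$ consist of $\lceil K/2\rceil$ copies of the base dataset. Let $S$ consist of $\lfloor K/2\rfloor$ copies with the rewards negated. Both groups have the same $\sigma$. Add a common constant to the rewards in $S$ so that
$$F_T^{-1}(e^{-1})-F_S^{-1}(e^{-1})=\sigma\tau/x_*.$$
Lemma 3(b) gives $G_S=F_S^\theta+o(\tau)$ and $G_T=F_T^{1/\theta}+o(\tau)$. Conditioning as in (5),
$$d_{TV}\ge P(Y_S>Y_T)-P(X_S>X_T)=\mu_{\theta,1/\theta}(\Omega)-\mu_{1,1}(\Omega)+o(\tau).$$
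For fixed $y_1,y_2>0$, the same lemma gives
$$F_S^{-1}(e^{-y_1})-F_T^{-1}(e^{-y_2})=\frac\sigma{x_*}\big(\log(y_2/y_1)-\tau+o(1)\big).$$
So $1_\Omega-1_{\Omega^*}\to0$ at every point off the line $y_2=e^{\tau_0}y_1$.

The densities of $\mu_{\theta,1/\theta}$ and $\mu_{1,1}$ differ by at most $(\theta-1)(y_1+y_2)e^{-(y_1+y_2)/\theta}$. After division by $\tau$, this is bounded by a fixed integrable function. By dominated convergence, replacing $\Omega$ with $\Omega^*$ costs $o(\tau)$. Then (6) gives $\Delta_{\rm real}\ge\tanh(\tau/2)-o(\tau)$.

**Step 5: completion of (ii).** For bounded $\tau$, both $D(\tau)$ and $\tanh(\tau/2)$ are of order $\tau$. Steps 1–4 therefore prove (ii) when $\tau$ has a finite limit.

Suppose instead that $\tau\to\infty$. Fix $\tau_1>0$ and let $m'=\lceil x_*^6/(36\tau_1^2)\rceil$. Then $m'\ge m$ eventually and $\tau(K,m')\to\tau_1$. Since $\Delta_{\rm bin}$ is nonincreasing in $m$, we obtain $\liminf\Delta_{\rm bin}(K,m)\ge D(\tau_1)$. Letting $\tau_1\to\infty$ shows that both suprema tend to $1$, as do $D(\tau)$ and $\tanh(\tau/2)$. Every sequence has a subsequence of one of these two types, so (ii) follows.

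**Step 6: proof of (i).** The upper bound is Theorem 1. By (ii), there is an absolute integer $k_0$ such that the lower bound holds when $K,m\ge k_0$. If $K\ge k_0>m$, it follows from $\Delta_{\rm bin}(K,m)\ge\Delta_{\rm bin}(K,k_0)$ and $\tau(K,k_0)\ge\tau(K,m)/\sqrt{k_0}$.

If $K<k_0$, use (7) with $K-1$ actions that each have $m$ successes and $m$ failures. The distribution function of $Y_S$ jumps at $1/2$ by at least
$$2^{-(K-2)}\binom{2m}{m}4^{-m}\ge\frac{2^{-(K-1)}}{\sqrt m}.$$
Since $F_S$ is continuous, letting $t\to1/2$ from either side gives $\Delta_{\rm bin}\ge2^{-K}/\sqrt m\ge c\tau$.

All the binary lower bounds came from (7), which proves the final assertion of the theorem. $\blacksquare$

## C Proof of Theorem 3

Replace the Thompson scores by bootstrap scores one action at a time. Given the other scores and the priority order, action $a$ is chosen exactly when its score lies in a half-line $I$ of the form $(t,\infty)$ or $[t,\infty)$. Otherwise a fixed other action is chosen. It therefore suffices to show that
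$$|P(X_a\in I)-P(Y_a\in I)|\le CJ\sum_jn_{a,j}^{-1/2}. \tag{8}$$

Drop the subscript $a$ and order the cells so that $n_1\le\dots\le n_d$. For $j<d$, let $L_j=n_j+\dots+n_d$ and $q_j=n_j/L_j\le1/2$. Write a probability vector as $w_j=v_j\prod_{i<j}(1-v_i)$ with $v_d=1$.

For the Dirichlet vector, the fractions $V_j$ are independent with laws $\mathrm{Beta}(n_j,L_j-n_j)$. For the bootstrap, let $R_j$ count the draws in cells $j,\dots,d$. Let $V'_j$ be the fraction of these draws that fall in cell $j$, or zero if $R_j=0$. The earlier fractions determine $R_j$, and conditionally on them $R_jV'_j\sim\mathrm{Bin}(R_j,q_j)$. Take $V$ and $V'$ independent.

For $j=1,\dots,d-1$ in turn, replace $V_j$ by $V_j'$. At step $j$, condition on $V'_1,\dots,V'_{j-1}$ and $V_{j+1},\dots,V_{d-1}$. The vector $w$ is affine in $v_j$, so $\{v_j:f(w)\in I\}$ is a disjoint union of at most $J$ intervals. The step thus changes the conditional probability by at most $2J\delta_j$, where $\delta_j$ is the Kolmogorov distance between the conditional laws of $V_j$ and $V'_j$.

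The variable $V_j$ is the Thompson score of a binary dataset with effective sample size at least $n_j$. By Lemma 2, its law is within $C/\sqrt{n_j}$ of $N(q_j,q_j(1-q_j)/L_j)$. If $R_j\ge L_j/2$, the Berry–Esseen theorem places the conditional law of $V'_j$ within $C/\sqrt{n_j}$ of $N(q_j,q_j(1-q_j)/R_j)$. The two normal laws are then within $C|R_j/L_j-1|$ of each other. Hence
$$\delta_j\le Cn_j^{-1/2}+C|R_j/L_j-1|.$$
This also holds when $R_j<L_j/2$, because $\delta_j\le1$. Since $R_j$ is binomial with mean $L_j$, we have $E|R_j/L_j-1|\le L_j^{-1/2}\le n_j^{-1/2}$. Summing over $j$ proves (8).

It remains to bound the complexity of CART. Along the interior of a segment, the weight $W$ and the weighted reward sum $s$ of any set of cells are affine. Moreover, $W$ is either identically zero or everywhere positive. So the admissible splits of a given node do not vary along the interior.

At that node CART maximizes over at most $M+1$ options. A split has value $s_1^2/W_1+s_2^2/W_2$, where the subscripts refer to its children. Stopping has value $s^2/W$ plus the threshold. Each value is a polynomial of degree at most three divided by a positive polynomial of degree at most two. Each pairwise comparison is therefore decided by the sign of a polynomial of degree at most five.

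The comparison polynomials that are not identically zero have at most $5M(M+1)/2$ roots in total. These cut the segment into at most $5M(M+1)+1\le11M^2$ intervals on which the decision is constant. Following the current context through $H$ levels gives at most $(11M^2)^H$ intervals on which its leaf is fixed. On each of them the prediction $s/W$ is monotone. The two endpoints of the segment contribute two more intervals. $\blacksquare$

## D Proof of Auxiliary Lemmas

We need a uniform form of Cramér's theorem (see Petrov, 1975, Chapter VIII). The result is classical, and we include the proof to show that its constants are absolute.

**Lemma 4.** *Let $\xi_1,\dots,\xi_n$ be independent and centered, with $\sum_iE\xi_i^2=1$ and $E|\xi_i|^k\le k!\,\delta^{k-2}E\xi_i^2$ for all $k\ge3$. Put $W=\sum_i\xi_i$ and $\kappa=\sum_iE\xi_i^3$. There is an absolute $c_1>0$ such that, for $\delta\le c_1$ and $0\le x\le c_1/\delta$, each of $P(W>x)$ and $P(W\ge x)$ equals*
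$$\bar\Phi(x)\exp\big(\kappa x^3/6+O(\delta(1+x)+\delta^2x^4)\big).$$

*Proof.* The case $k=3$ gives $E\xi_i^2\le36\delta^2$ and $|\kappa|\le6\delta$. For complex $|h|\le1/(10\delta)$, expanding the exponential gives $|Ee^{h\xi_i}-1|\le|h|^2E\xi_i^2<1/2$. So $\Lambda(h)=\sum_i\log Ee^{h\xi_i}$ is analytic on this disc, with $|\Lambda(h)|\le2|h|^2$. Cauchy's estimate gives $\Lambda^{(4)}(h)=O(\delta^2)$ for $|h|\le1/(20\delta)$. For real $h\ge0$ in this range,
$$\Lambda(h)=\frac{h^2}2+\frac{\kappa h^3}6+O(\delta^2h^4),\qquad\Lambda'(h)=h+O(\delta h^2),\qquad\Lambda''(h)=1+O(\delta h).$$
If $c_1$ is small, there is $h\in[0,2x]$ with $\Lambda'(h)=x$. It satisfies $h=x+O(\delta x^2)$, and hence
$$\Lambda(h)-hx=-\frac{x^2}2+\frac{\kappa x^3}6+O(\delta^2x^4). \tag{9}$$

Tilt the law by $e^{hW-\Lambda(h)}$. The summands remain independent, and $W$ has mean $x$ and variance $s^2=1+O(\delta x)$. Since $Ee^{h\xi_i}\ge1$, the third absolute central moments under the tilted law sum to at most
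$$8\sum_iE\big[|\xi_i|^3e^{h|\xi_i|}\big]\le8\delta\sum_{j\ge0}\frac{(j+3)!}{j!}(h\delta)^j=O(\delta).$$
Writing $E_h$ for the tilted expectation, we have
$$P(W>x)=e^{\Lambda(h)-hx}\,E_h\big[e^{-h(W-x)}1\{W>x\}\big].$$
The function $u\mapsto e^{-hu}1\{u>0\}$ has total variation at most $2$. By the Berry–Esseen theorem, the last expectation is $g(hs)+O(\delta)$, where
$$g(u)=e^{u^2/2}\bar\Phi(u)=\frac1{\sqrt{2\pi}}\int_0^\infty e^{-uy-y^2/2}\,dy.$$
For $u\ge0$, the integral shows that $g(u)\ge c/(1+u)$ and $|g'(u)|\le C/(1+u)^2$. Since $hs=x(1+O(\delta x))$, the expectation equals
$$g(x)+O(\delta)=g(x)\exp\big(O(\delta(1+x))\big).$$
Combining this with (9) proves the claim for $P(W>x)$. The argument for $P(W\ge x)$ is identical. $\blacksquare$

**Proof of Lemma 1.** Drop the subscript $a$. Shift and scale the rewards so that $p=0$ and $Q=1$. Then $|r_i|\le\varepsilon$, $1/n\le1/N\le\varepsilon^2$ and $t=x/N$. The numbers $b_i=r_i-t$ satisfy $|b_i|\le2\varepsilon$ and
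$$\sum_ib_i=-x,\qquad\sum_ib_i^2=1+\frac{x^2}N,\qquad\sum_ib_i^3=\gamma-\frac{3x}N-\frac{x^3}{N^2}=\gamma+O(\varepsilon^2x).$$

We have $X>t$ exactly when $V=\sum_iZ_ib_i$ is positive. The variable $V$ has mean $-x$, variance $1+x^2/N$, and third central moment $2\sum_ib_i^3=2\gamma+O(\varepsilon^2x)$.

For the bootstrap, let $V'$ be a sum over the $n$ draws. A draw contributes $b_i$ if it is observation $i$ of the leaf, and zero if it falls outside the leaf. Then
$$\{V'>0\}\subseteq\{Y>t\}\subseteq\{Y\ge t\}\subseteq\{V'\ge0\}.$$
These inclusions also cover resamples that miss the leaf, for which $V'=0$. The variable $V'$ has mean $-x$, variance $1+x^2/N-x^2/n$, and third central moment
$$\sum_ib_i^3+\frac{3x}n\sum_ib_i^2-\frac{2x^3}{n^2}=\gamma+O(\varepsilon^2x).$$

Both variances lie in $[1,1+\varepsilon^2x^2]$. We have $E|Z_i-1|^k\le k!$, and the centered summands of $V'$ are bounded by $4\varepsilon$. So both standardized sums satisfy the hypothesis of Lemma 4 with $\delta=4\varepsilon$.

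Apply that lemma at the standardized threshold $x'=x(1+O(\varepsilon^2x^2))\le x$. Since $(\log\bar\Phi)'(u)=O(1+u)$ for $u\ge0$,
$$\log\bar\Phi(x')-\log\bar\Phi(x)=O(\varepsilon^2x^3(1+x))=O(\mathrm{err}).$$
Finally, $\kappa x'^3$ equals $2\gamma x^3+O(\varepsilon^2x^4)$ for $V$ and $\gamma x^3+O(\varepsilon^2x^4)$ for $V'$. $\blacksquare$

**Proof of Lemma 2.** Drop the subscript $a$. Because $z\le\psi(z)$, the claims are trivial when $\varepsilon$ exceeds a fixed constant, so assume that $\varepsilon$ is small. Negating the rewards, the default value and $t$ replaces $(w_-,w_+)$ by $(1-w_+,1-w_-)$. For the first and last claims we may therefore assume $x=(t-p)/\sigma\ge0$. Let $x_0=\varepsilon^{-1/3}$.

Suppose $x\le x_0$. By Lemma 1, each of the three probabilities is $\bar\Phi(x)\exp(O(\varepsilon(1+x)^3))$, and the exponent is bounded. So $w_-\ge c\bar\Phi(x)$. Using $\bar\Phi(x)\le e^{-x^2/2}$, each probability differs from $\bar\Phi(x)$ by at most
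$$C\varepsilon(1+x)^3\bar\Phi(x)\le C\varepsilon\psi(\bar\Phi(x))\le C\varepsilon.$$
In particular $1-w_+\ge1/3$, so $z\ge c\bar\Phi(x)$. Monotonicity and concavity give $\psi(\bar\Phi(x))\le C\psi(z)$. Hence $w_+-w_-\le C\varepsilon\psi(z)$.

Suppose $x>x_0$. The three probabilities and $\bar\Phi(x)$ are all at most $C\bar\Phi(x_0)\le e^{-x_0^2/4}\le C\varepsilon$. The number $y=\min\{w_+-w_-,z\}$ is then at most $e^{-x_0^2/4}$, so $\psi(y)\ge yx_0^3/8$. It follows that $y\le8\varepsilon\psi(y)\le8\varepsilon\psi(z)$.

This proves the first and last claims. The middle claim is the case $z=w_+$ of the first. $\blacksquare$

**Proof of Lemma 3.** Write $F_a,G_a$ for $F_{\{a\}}(t),G_{\{a\}}(t)$. We use the following identity for $u\in[0,1]$:
$$\Big|\frac{\partial}{\partial s}u^{e^s}\Big|=v\log\frac1v\le\frac1e,\qquad\text{where }v=u^{e^s}. \tag{10}$$

(a) Put $x_a=(t-p_a)/\sigma_a$. Partition $S$ into $S_0$, $S_1$ and $S_2$ according to whether $x_a<0$, $0\le x_a\le x_*$ or $x_a>x_*$.

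On $S_0$, Lemma 2 gives $F_a,G_a\le2/3$ and $|F_a-G_a|\le C\varepsilon$. Telescoping the products,
$$|F_{S_0}-G_{S_0}|\le C\varepsilon|S_0|(2/3)^{|S_0|-1}=O(\varepsilon)=o(\tau).$$

On $S_2$, Lemma 1 at $x_*$ gives $w_+=O(\bar\Phi(x_*))=O(1/(Kx_*))$. Hence $\psi(w_+)=O(x_*^2/K)$. By Lemma 2 and (4),
$$|F_{S_2}-G_{S_2}|\le\sum_{a\in S_2}|F_a-G_a|=O(\varepsilon x_*^2)=o(\tau).$$

On $S_1$, the numbers $u=1-F_a$ and $v=1-G_a$ lie in $(0,2/3]$ and differ by $O(\varepsilon)$. Lemma 1 and (4) give $v/u=\exp(-\gamma_ax_a^3/6+o(\tau))$. The function $u\mapsto\log(-\log(1-u)/u)$ is Lipschitz on $(0,2/3]$, so
$$\frac{\log G_a}{\log F_a}=\exp\big(-\gamma_ax_a^3/6+o(\tau)\big). \tag{11}$$
The exponent lies between $-\lambda_+\tau-o(\tau)$ and $\lambda_-\tau+o(\tau)$. Multiplying the resulting bounds on $G_a$ and using (10) proves the claim with $S_1$ in place of $S$.

Finally, put $F'=F_{S_0}F_{S_2}$. We have shown that $G_S=F'G_{S_1}+o(\tau)$. Since $F'\in[0,1]$, we have $F'^{\exp(\lambda_-\tau)}\le F'\le F'^{\exp(-\lambda_+\tau)}$, and (a) follows.

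(b) Fix $\eta\in(0,1/2)$, and consider thresholds $t=p_a+\sigma x$ with $F_S(t)\in[\eta,1-\eta]$. For these, $1-F_a$ is of order $1/K$. By Lemma 1, the upper tail of $X_a$ is within a constant factor of $\bar\Phi$ throughout $[0,x_*]$. Moreover, $K\bar\Phi(x_*)\to0$, while $K\bar\Phi((1-\delta)x_*)\to\infty$ for each fixed $\delta\in(0,1)$. By monotonicity, $x\le x_*$ eventually and $x/x_*\to1$, uniformly over these thresholds.

Now (11) gives $\log G_S/\log F_S=\exp(-\lambda\tau+o(\tau))$. By (10), $G_S=F_S^{\exp(-\lambda\tau)}+o(\tau)$ at these thresholds.

At all other thresholds, part (a) places both $G_S$ and $F_S^{\exp(-\lambda\tau)}$ within $o(\tau)$ of the interval $[F_S^{\theta},F_S^{1/\theta}]$. The function $v\log(1/v)$ vanishes at $0$ and $1$, and $\tau$ is bounded. So by (10) this interval has length at most $\tau\omega(\eta)$, for a function $\omega$ with $\omega(\eta)\to0$ as $\eta\to0$. Letting $\eta\to0$ proves the first claim.

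For the second claim, write $F_S^{-1}(e^{-y})=p_a+\sigma x(y)$. As above, $x(y)\le x_*$ eventually and $x(y)/x_*\to1$. At this threshold $|S|(1-F_a)\to y$, so Lemma 1 gives
$$|S|\,\bar\Phi(x(y))=y\exp(-2\lambda\tau+o(1)).$$
Hence $\log\bar\Phi(x(y))-\log\bar\Phi(x(1))=\log y+o(1)$. Between $x(1)$ and $x(y)$, the derivative of $\log\bar\Phi$ is $-(1+o(1))x_*$. The mean value theorem gives $x(y)-x(1)=-(\log y+o(1))/x_*$, as required. $\blacksquare$
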